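\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\om}{\omega}
\newcommand{\Fh}{\widehat F}
\newcommand{\Hh}{\widehat H}
\newcommand{\thh}{\widehat\theta}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Rate of Temporal Difference Methods\\ for a Given Diffusion}
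\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time policy evaluation with linear features that may be arbitrarily ill-conditioned. Kobeissi and Bach obtained the rate $1/k$ for averaged TD(0). For each diffusion, we determine up to universal constants the smallest error that a randomised method can guarantee from $k$ expected TD(0) updates. It is
$k^{-2}\exp\big(\frac2\pi\sum_{j\le k}\om_j/j\big)$,
where the angles $\om_1\ge\om_2\ge\dots$ are the phases of the generator and measure its irreversibility. Thus $1/k$ is optimal exactly when the sector condition fails, as it does for time-periodic dynamics. Every uniformly elliptic diffusion, reversible or not, admits the rate $1/k^2$, but with noise level $\sigma_0$ in dimension $d$ the gain may only start after $\sigma_0^{-2d}$ updates. We also construct smooth diffusions whose optimal rate is not a power of $k$. The upper bound persists, with an additive statistical term, for sampled updates.
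\end{abstract}

\section{Introduction}

Take a diffusion on the torus $\TT^d=\RR^d/\mathbb Z^d$, a reward $r$ and a discount rate $\rho>0$. The associated value function is
\begin{equation}\label{eq:V}
V(x)=\EE\Big[\int_0^\infty e^{-\rho t}r(X_t)\,dt\,\Big|\,X_0=x\Big],
\qquad dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t.
\end{equation}
It solves $\cL V=r$, where $\cL u=\rho u-b\cdot\nabla u-\frac12\tr(\sigma\sigma^\top D^2u)$. Kobeissi and Bach \cite{KB} learn $V$ by temporal difference (TD) updates with vanishing time steps. Their fastest guarantee \cite[Theorem 4.6]{KB} bounds the error after $k$ updates with learning rate $\alpha$ by the sum of an optimisation term $C/(\alpha k)$ and a statistical term. The first remains when the updates are free of noise, so it cannot be reduced by using more observations per update. The purpose of this work is to find how far a better method can reduce it, for each diffusion separately.

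\subsection{Definitions of the main objects}

\paragraph{The error and the expected update.}
Let $m$ be an invariant probability measure. For smooth complex functions, set $\cE(u,u')=\EE_m[\bar u\,\cL u']$. Invariance, applied to $|u|^2$, gives
\[
\re\cE(u,u)=\ell(u):=\EE_m\big[\rho|u|^2+\tfrac12|\sigma^\top\nabla u|^2\big].
\]
We approximate $V$ by $v(\cdot,\theta)=\theta^\top\vp$, with features $\vp:\TT^d\to\RR^{d_\theta}$. Define
\[
H=\EE_m[\vp\,\cL\vp^\top],\quad S=\tfrac12(H+H^\top),\quad
\theta^*=H^{-1}\EE_m[r\vp],\quad F(\theta)=H(\theta-\theta^*).
\]
The vector $F(\theta)$ is the expected update direction of both the standard and the stochastic TD(0) of \cite{KB}, in the limit of small time steps. We use their error,
\[
\ell\big(v(\cdot,\theta)-v(\cdot,\theta^*)\big)=|\theta-\theta^*|_S^2,\qquad\text{where }|x|_S^2=x^\top Sx.
\]

\paragraph{The phases.}
For $j,k\ge1$, let
\begin{equation}\label{eq:phases}
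\om_j=\Big(\sup_{\dim Z=j}\ \min_{u\in Z\setminus\{0\}}\arg\cE(u,u)\Big)_+,
\qquad
\ee_k=\frac1{k^2}\exp\Big(\frac2\pi\sum_{j=1}^k\frac{\om_j}j\Big),
\end{equation}
where $Z$ ranges over subspaces of $C^\infty(\TT^d;\CC)$. The \emph{phases} $\om_j$ form a non-increasing sequence in $[0,\pi/2]$, so $k^{-2}\le\ee_k\le e/k$. They do not depend on the features or the reward. They all vanish exactly when the diffusion is reversible, and $\om_1<\pi/2$ is the usual sector condition.

For a square matrix $B$ whose Hermitian part $\re B$ is positive definite, we define $\om_j(B)$ and $\ee_k(B)$ in the same way from the form $\bar x^\top Bx$, with $\om_j(B)=0$ when $j$ exceeds the dimension. Then $\om_j(H)\le\om_j$ for all features.

\paragraph{The algorithms.}
A \emph{TD method with $k$ updates} evaluates $F$ at $k$ points and returns a vector $\thh$. Each point, and the output, may be any measurable function of the previous answers and of a random seed. The method knows the dynamics, $d_\theta$, and the constants $\alpha,M$ of Section~\ref{sec:ass}. It has access to $(\vp,r)$ only through $F$. This class contains TD(0) with regularisation, projection, averaging, momentum or Anderson extrapolation.

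The optimal method that we use combines GMRES \cite{SS} with a decreasing regularisation. Recall that after $n$ iterations on a system with matrix $A$ and initial residual $y$, GMRES has residual norm $\min|p(A)y|$, over polynomials of degree at most $n$ with $p(0)=1$. Set $\theta_{-1}=0$. For $i\ge0$, put $\mu_i=2^{-i}/\alpha$ and compute $\theta_i$ as follows:
\begin{equation}\label{eq:algo}\tag{GMRES-TD}
\text{run GMRES on }F(\theta)+\mu_i\theta=0\text{ from }\theta_{i-1}
\text{ until }|F(\theta)+\mu_i\theta|\le\mu_iM.
\end{equation}
Stop when $k$ evaluations have been spent or when $|\theta_i|>5M$, and return the last completed iterate of norm at most $5M$. Once $F(0)$ is known, each GMRES iteration costs one evaluation, because $Hx=F(x)-F(0)$. The phases need not be known.

\subsection{Motivations}

For Langevin dynamics, TD(0) minimises a quadratic loss \cite[Proposition 4.2]{KB}, so Nesterov's method \cite{Nes} replaces $1/k$ by $1/k^2$. Most dynamics are irreversible, and one would like to know how much of this gain survives.

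Irreversibility enters the analysis of \cite{KB} at two places. Their Lemma G.2 bounds the imaginary part of the spectrum of $H$ by its real part, which amounts to controlling one angle. Their statistical term involves $HH^{-\top}$, whose eigenvalues different from $1$ are the numbers $e^{\pm2i\om_j(H)}$. It turns out that the optimal rate is governed by this whole sequence of angles, and that the largest one does not determine it.

\subsection{Main contributions}

\begin{itemize}
\item For every diffusion, no TD method has worst-case error smaller than a universal multiple of $M^2\ee_k/\alpha$, and \eqref{eq:algo} attains this order (Theorem~\ref{thm:main}).
\item The upper bound holds with sampled stochastic temporal differences, at the price of a statistical term and with no logarithmic loss (Theorem~\ref{thm:sampled}).
\item We characterise the diffusions for which $1/k$ is optimal, and those for which $1/k^2$ is attainable (Corollary~\ref{cor:ends}).
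\item We give an example where acceleration is delayed by a time exponential in $d$, and examples with rates that are not powers (Propositions~\ref{prop:visc} and~\ref{prop:log}).
\item The main tool is a bound for GMRES on arbitrary, possibly non-diagonalisable, matrices with positive definite Hermitian part, in terms of all their phases (Proposition~\ref{prop:gmres}).
\end{itemize}

\section{Assumptions}\label{sec:ass}

\paragraph{Assumption on the dynamics.}
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} The coefficients $b$ and $\sigma$ are smooth, and $m$ has full support.
\end{enumerate}
The noise may be degenerate. We assume \ref{A1} throughout.

\paragraph{Assumptions on the features and the reward.} Fix $\alpha,M>0$.
\begin{enumerate}[label=\textbf{A\arabic*},start=2]
\item\label{A2} The functions $\vp$ and $r$ are smooth, and the coordinates of $\vp$ are linearly independent.
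\item\label{A3} $\alpha H^\top H\le S$ and $|\theta^*|\le M$.
\end{enumerate}
The matrix inequality in \ref{A3} is equivalent to $(I-\alpha H)^\top(I-\alpha H)\le I-\alpha S$, the stability property of the learning rate used in \cite[Lemma G.3]{KB}. It implies $\|H\|\le1/\alpha$. Neither $d_\theta$ nor the smallest eigenvalue of $S$ is restricted. The quantity under study is
\[
\cR_k=\inf_{\text{TD methods with $k$ updates}}\ \ \sup_{(\vp,r)\text{ satisfying \ref{A2}, \ref{A3}}}\EE\,|\thh-\theta^*|_S^2 .
\]

The optimisation term of \cite{KB} is easily recovered in this setting. The iterates $\theta_{i+1}=\theta_i-\alpha F(\theta_i)$, started at $\theta_0=0$, stay within distance $M$ of $\theta^*$. Their average $\bar\theta_k$ over $i<k$ satisfies $F(\bar\theta_k)=-\theta_k/(\alpha k)$. Hence
\begin{equation}\label{eq:baseline}
|\bar\theta_k-\theta^*|_S^2=(\bar\theta_k-\theta^*)^\top F(\bar\theta_k)\le\frac{2M^2}{\alpha k}.
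\end{equation}

Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may vary between occurrences. We write $L=1/\alpha$.

\section{Preliminary results on matrices}

The first result is the source of the upper bounds.

\begin{proposition}\label{prop:gmres}
Let $B$ be a real matrix with $\re B\ge I$, and let $k\ge1$ satisfy $\|B\|\,\ee_k(B)\le1$. On any system with matrix $B+I$, GMRES divides the residual norm by $8$ within $Ck$ iterations.
\end{proposition}

Eigenvalues alone do not control GMRES for non-normal matrices. We show that a long stagnation produces a circle of rank-one perturbations of the compression of $B$ to the Krylov space, all with nearly the same phase bounds. Averaging the logarithms of their characteristic polynomials gives a subharmonic function that cannot be very negative. The phases limit its growth, and therefore the length of the stagnation.

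The second result is the source of the lower bound. For $\lambda\in\CC$, write
$[\lambda]=\left(\begin{smallmatrix}\re\lambda&\im\lambda\\-\im\lambda&\re\lambda\end{smallmatrix}\right)$.

\begin{proposition}\label{prop:hard}
Let $(\om_j)$ be any non-increasing sequence in $[0,\pi/2]$, let $k\ge1$, and define $\ee_k$ by \eqref{eq:phases}. There exist $\mu\in[cL\ee_k,L/2]$, complex numbers $\lambda_1,\dots,\lambda_n$ and a unit vector $x\in\RR^{2n}$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\re\lambda_j\ge\mu$ and $|\lambda_j|^2\le L\re\lambda_j$ for all $j$;
\item for all $j$, either $\lambda_j$ is real or $|\arg\lambda_j|<\om_j$;
\item with $B=\diag([\lambda_1],\dots,[\lambda_n])$, we have $|p(B)x|\ge c$ for every real polynomial $p$ of degree at most $k$ with $p(0)=1$.
\end{enumerate}
\end{proposition}

The difficulty lies in (b). A given diffusion may offer only a few directions with a large phase, and each of them can be used only once.

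\section{Optimal Rates in the Linear Setting}

\subsection{Identification of the rate}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every diffusion satisfying \ref{A1} and all $\rho,\alpha,M>0$ and $k\ge1$,
\[
c\,\frac{M^2}{\alpha}\,\ee_k\ \le\ \cR_k\ \le\ C\,\frac{M^2}{\alpha}\,\ee_k .
\]
The upper bound is attained by \eqref{eq:algo}. The lower bound holds even over problems with $V=v(\cdot,\theta^*)$.
\end{theorem}

The two extreme rates can now be characterised.

\begin{corollary}\label{cor:ends}
Fix the diffusion and $\rho,\alpha,M$, and let $k\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\cR_k$ is of order $1/k$ if and only if $\om_1=\pi/2$. This happens whenever one coordinate is a clock, $dX^1_t=dt$, that is, for all time-periodic problems.
\item $\cR_k$ is of order $1/k^2$ if and only if $\sum_j\om_j/j<\infty$. This happens whenever $\sigma\sigma^\top$ is everywhere positive definite, whatever the drift.
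\end{enumerate}
\end{corollary}

The condition in (ii) says that the antisymmetric part of $\cE$, seen as an operator for the norm $\sqrt\ell$, belongs to the Macaev ideal \cite{GK}.

\begin{remark}\label{rk:fixed}
The rate $1/k^2$ requires adaptivity. A linear method whose step sizes, momenta and averaging weights are fixed in advance, independently of $d_\theta$, returns $\theta^*-p(H)\theta^*$ for a fixed polynomial $p$ of degree at most $k$ with $p(0)=1$. Apply Proposition~\ref{prop:hard} to the constant sequence $\om_1$, keep one block with $|p(\lambda_j)|\ge c$, and realise it by Lemma~\ref{lem:real}. This gives a problem with two features and error at least $cLM^2k^{-2+2\om_1/\pi}$. On every irreversible, uniformly elliptic diffusion, such methods are therefore suboptimal by a power of $k$.
\end{remark}

\subsection{Updates computed from observations}

Take $N$ independent copies of an observation $(X,X',r(X))$ from the simulator of \cite{KB}. Here $X\sim m$ and $X'=X+\Delta t\,b(X)+\sqrt{\Delta t}\,\sigma(X)\xi$, with $\xi$ an independent standard Gaussian vector and $\Delta t\le1$. The stochastic temporal difference of \cite{KB} is $\tilde\delta(\theta)=\chi^\top\theta-r(X)$, where
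\[
\chi=\frac1{\Delta t}\Big(\vp(X)-e^{-\rho\Delta t}\vp(X')+D\vp(X)\big(X'-X-\Delta t\,b(X)\big)\Big).
\]
Taylor's formula of order four, and the vanishing of the odd moments of $\xi$, give
\begin{equation}\label{eq:G}
\EE[|\chi|^2\,|\,X]\le G^2,\qquad\big|\EE[\chi\,|\,X]-\cL\vp(X)\big|\le G\Delta t,
\end{equation}
with $G$ depending only on $\rho,b,\sigma$ and $\|\vp\|_{C^4}$.

\begin{theorem}\label{thm:sampled}
Assume \ref{A2} and \ref{A3}. Run \eqref{eq:algo} with $k$ evaluations of $\Fh(\theta)=\frac1N\sum_{i=1}^N\tilde\delta_i(\theta)\vp(X_i)$ in place of $F$. Then
\[
\EE\,|\thh-\theta^*|_S^2\le C\left(\frac{M^2}\alpha\,\ee_k+\frac{(G^2M^2+\|r\|_\infty^2)\,d_\theta}{\rho N}+\frac{G^2M^2\Delta t^2}\rho\right).
\]
\end{theorem}

For a uniformly elliptic diffusion and $\Delta t\le N^{-1/2}$, an error $O(1/N)$ is thus reached after $\sqrt N$ sequential updates, with no dependence on the smallest eigenvalue of $S$.

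\subsection{Two examples}

\begin{proposition}\label{prop:visc}
Let $\rho=1$, $b=(1,0,\dots,0)$ and $\sigma=\sigma_0I$ with $0<\sigma_0\le1$. Up to factors depending only on $d$,
\[
\cR_k\asymp\frac{M^2}\alpha\min\Big(\frac1k,\ \frac1{\sigma_0^{2d}k^2}\Big).
\]
\end{proposition}

Here the order of \eqref{eq:baseline} cannot be improved during the first $\sigma_0^{-2d}$ updates. The angle $\om_1$ is the same in all dimensions, so it cannot detect this threshold.

\begin{proposition}\label{prop:log}
Let $\gamma>0$, $h(x)=\sin^2(\pi x)$ and $a=\exp(-h^{-1/\gamma})$, with $a(0)=0$. On $\TT^2$, with $m$ the Lebesgue measure, consider
\[
dX^1_t=dW^1_t,\qquad dX^2_t=(ha)'(X^1_t)\,dt+a(X^1_t)\,dW^2_t.
\]
Then $\om_j\asymp(\ln j)^{-\gamma}$ as $j\to\infty$. Consequently, for fixed $\gamma,\rho,\alpha,M$,
\[
k^2\cR_k=\begin{cases}
\exp\big(\Theta((\ln k)^{1-\gamma})\big)&\text{if }\gamma<1,\\
(\ln k)^{\Theta(1)}&\text{if }\gamma=1,\\
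\Theta(1)&\text{if }\gamma>1.
\end{cases}
\]
\end{proposition}

These diffusions are smooth, and elliptic outside a single circle. They show that $\om_j\to0$ does not suffice for the rate $1/k^2$.

\section{Extensions and limitations}

\subsection{Extensions}

\paragraph{Other Markov processes.}
The proof of Theorem~\ref{thm:main} only uses that $\cE$ is a real bilinear form, with positive definite symmetric part, on a space of infinite dimension. The same formula therefore holds for jump processes and for discounted Markov chains whenever their feature space has these properties.

\subsection{Limitations}

\paragraph{About the class of methods.}
The lower bound concerns methods that only see expected TD(0) updates. It does not cover methods that read individual observations, assemble $H$ or multiply by $H^\top$, such as least-squares TD. The integer $k$ counts updates. In Theorem~\ref{thm:sampled} each update is a pass over the data, so the gain is in sequential steps and not in samples or total arithmetic. We make no claim on the optimality of the statistical term.

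\paragraph{About the features.}
The rate is a worst case over features, and the dimension of our hard instances grows with $k$. This is unavoidable, since $d_\theta+1$ evaluations determine $F$. We assume the stability inequality of \cite{KB}, but not the uniform bounds on the features from which they derive it. Such bounds define a smaller class, whose optimal rate may be faster.

\paragraph{About the constants.}
The universal constants are large and have not been optimised. We assume exact arithmetic, and GMRES has to store its Krylov basis.

\section{Related works}

\paragraph{TD learning.}
The setting, the error and the stochastic temporal difference come from \cite{KB}. A discrete-time rate for TD(0) that is robust to ill-conditioning is proved in \cite{KBe}. Ellipticity is used in \cite{MZ,Mou} to control approximation and statistical errors. Value iteration is accelerated for reversible chains in \cite{GG}, and under conditions on the location of a complex spectrum in \cite{AGQS}.

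\paragraph{Complexity of linear equations.}
Optimal rates for symmetric and for general linear equations go back to \cite{Nem}; see \cite{PR} for nonexpansive maps and \cite{DEM} for randomised methods. The effect of one corner on polynomial bounds, which gives the exponent in Remark~\ref{rk:fixed}, is classical \cite{Sze}. Two works are closest to Section~3. Chen, Epperly, Mahoney, Meyer and Urschel \cite{CEMMU} bound the complexity of GMRES through a condition number and one angle, the angular gap of the spectrum, with a logarithmic dependence on the conditioning of the eigenvectors. Spillane and Szyld \cite{SpSz} use the generalised eigenvalue problem that defines the phases to build a deflation space, which is then supplied to GMRES. To our knowledge, matching bounds in terms of the full sequence of phases, and the criterion $\sum\om_j/j<\infty$ for acceleration, are new.

\paragraph{Borrowed tools.}
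The comparison between eigenvalue arguments and phases goes back to \cite{HS}; see also \cite{WCKQ}. Lemma~\ref{lem:carl} is a form of Carleman's formula. Deducing an upper bound on a subharmonic function from a lower bound is in the spirit of Macaev's theorems \cite{Lev,GK}. The reduction of randomised methods to block Krylov methods is due to \cite{CDLLN}, and halving a regularisation parameter is a standard device \cite{AH}. We prove below the versions that we need.

\section{Conclusion}

The best rate of TD methods for a given diffusion is an explicit function of the phases of its generator. The optimisation term $1/(\alpha k)$ of \cite{KB} is optimal when the sector condition fails, and can be improved by a power of $k$ in every other case. Under uniform ellipticity the exact order is $1/(\alpha k^2)$, and the asymptotic cost of irreversibility is the factor $\exp(\frac2\pi\sum_j\om_j/j)$.

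\appendix

\section{Proof of the main results}

For an angle $\psi\in[0,\pi/2]$ and a continuous function $g$ on $\CC$, we write
\begin{equation}\label{eq:y}
s_\psi=\frac{\pi}{2(\pi-\psi)}\in[\tfrac12,1],\qquad
y_\psi(t)=\int_{-\pi}^\pi g(-te^{i\phi})\,\big(\cos(s_\psi\phi)\big)_+\,d\phi.
\end{equation}
To non-increasing angles $\psi_0,\psi_1,\dots$ we associate the radii
\begin{equation}\label{eq:radii}
t_0=1,\qquad t_{l+1}=2^{2-2\psi_l/\pi}\,t_l\in[2t_l,4t_l].
\end{equation}
The four lemmas used below are proved in Appendix~\ref{sec:tech}.

\subsection{Proof of Proposition \ref{prop:gmres}}

Here $\om_j$ stands for $\om_j(B)$. Let $x$ be a real unit vector and $n\ge1$, and suppose that
\begin{equation}\label{eq:stag}
|p(-1)|\le8\,|p(B)x|\quad\text{for all real polynomials $p$ of degree less than $n$.}
\end{equation}
It suffices to prove that $n\le Ck$. Separating real and imaginary parts extends \eqref{eq:stag} to complex polynomials.

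\medskip\noindent\emph{First step: a circle of rank-one perturbations.}
The minimal polynomial of $x$ does not vanish at $-1$, so by \eqref{eq:stag} its degree is at least $n$. Thus the complex space $K=\{p(B)x:\deg p<n\}$ has dimension $n$, and $f(p(B)x)=p(-1)$ defines a linear functional on $K$ of norm at most $8$. Let $B_0$ be the orthogonal compression of $B$ to $K$. Then $p(B_0)x=p(B)x$ when $\deg p<n$. For $|w|=1/16$, define on $K$
\[
B_w=B_0+w\,x\,f(\cdot).
\]
We have $\re B_w\ge\frac12I$ and $\|B_w\|\le\|B\|+\frac12$. The forms of $B_w$ and $B$ agree on $\ker f$, so $\om_{j+1}(B_w)\le\om_j$ by Lemma~\ref{lem:phases}(b). Lemma~\ref{lem:phases}(c) then gives, for $\psi\ge0$,
\begin{equation}\label{eq:major}
\sum_{\lambda\text{ eigenvalue of }B_w}(\arg\lambda-\psi)_+\le\frac\pi2+\sum_j(\om_j-\psi)_+ .
\end{equation}

Let $P$ be the characteristic polynomial of $B_0$, normalised by $P(-1)=1$, and let $Q(z)=(1-P(z))/(1+z)$. Both are real polynomials. If $P(z)\ne0$, the Cayley--Hamilton theorem gives $(B_0-z)^{-1}x=p_z(B_0)x$, where $p_z(z')=(1-P(z')/P(z))/(z'-z)$ has degree $n-1$. Hence
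\[
f\big((B_0-z)^{-1}x\big)=Q(z)/P(z).
\]
Taking $z=-1$ shows that $|Q(-1)|\le4$. By the determinant formula for rank-one perturbations, the eigenvalues of $B_w$ are the roots of $P+wQ$, with multiplicities.

\medskip\noindent\emph{Second step: a nonnegative subharmonic function.}
By Jensen's formula, the average of $\ln|P+wQ|$ over $|w|=1/16$ is
\[
u=\ln\max\big(|P|,|Q|/16\big).
\]
This function is continuous and $u(-1)=0$. Therefore
\begin{equation}\label{eq:pot}
u(z)=\int\ln\frac{|z-\lambda|}{|1+\lambda|}\,d\nu_0(\lambda),
\end{equation}
where $\nu_0$ is the average over $w$ of the eigenvalue counting measure of $B_w$. It has mass $n$ and is invariant under conjugation.

The identity $1=P+(1+z)Q$ gives $e^{-u(z)}\le1+16|1+z|\le65\max(1,|z-2|)$. Consequently
\[
g(z)=u(z)+\ln\max(1,|z-2|)+\ln65
\]
is nonnegative, and $g(-1)=\ln195$. Its Riesz measure $\nu=\Delta g/(2\pi)$ is $\nu_0$ plus the uniform probability on $|z-2|=1$. It is supported in $\{\re z\ge\frac12\}$.

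For $\re\lambda>0$ we have $|z-\lambda|\,|z-\bar\lambda|\le|z|^2+2|z|\re\lambda+|\lambda|^2=\big||z|+\lambda\big|^2$. By symmetry of $\nu$, this gives $g(z)\le g(-|z|)$. Harnack's inequality in the disc of centre $-t$ and radius $t$ gives $g(-te^{i\phi})\ge g(-t)/3$ for $|\phi|\le\frac12$. Hence, for all $\psi$ and $t$,
\begin{equation}\label{eq:harnack}
\tfrac14\,g(-t)\le y_\psi(t)\le2\pi\,g(-t).
\end{equation}

\medskip\noindent\emph{Third step: bounding the growth of $g$.}
Take $\psi_l=\om_{2^l}$, $s_l=s_{\psi_l}$ and $D_l=\int(|\arg\lambda|-\psi_l)_+\,d\nu(\lambda)$. By \eqref{eq:major} and symmetry, $D_l\le2\pi+2\sum_j(\om_j-\psi_l)_+$. Moreover,
\[
\sum_j(\om_j-\psi_l)_+\le\sum_{i<l}2^i(\psi_i-\psi_l)\le\sum_{i<l}2^{i+1}(\psi_i-\psi_{i+1}).
\]
Exchanging the sums and telescoping gives $\sum_l2^{-l}D_l\le6\pi$.

The weights that define $y_{\psi_l}$ and $y_{\psi_{l+1}}$ differ by at most $\pi(s_l-s_{l+1})$. Using $g(z)\le g(-|z|)$, then \eqref{eq:harnack}, then Lemma~\ref{lem:carl}(a), we get
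\begin{align*}
y_{\psi_{l+1}}(t_{l+1})&\le\big(1+8\pi^2(s_l-s_{l+1})\big)\,y_{\psi_l}(t_{l+1})\\
&\le\big(1+8\pi^2(s_l-s_{l+1})\big)\big(2y_{\psi_l}(t_l)+2\pi D_l\big).
\end{align*}
Divide by $2^{l+1}$ and iterate. Since $\sum_l(s_l-s_{l+1})\le\frac12$ and $y_{\psi_0}(1)\le2\pi\ln195$, we obtain $y_{\psi_l}(t_l)\le C2^l$. By \eqref{eq:harnack}, $g(-t_l)\le C2^l$ for all $l$.

\medskip\noindent\emph{Fourth step: conclusion.}
Choose $l$ with $17k\le2^l<34k$. Lemma~\ref{lem:seq} gives $t_l\ge17/(e\,\ee_k(B))\ge6\|B\|$. On the support of $\nu_0$ we have $|t_l+\lambda|\ge t_l$ and $|1+\lambda|\le3\|B\|$. So \eqref{eq:pot} yields
\[
n\ln2\le u(-t_l)\le g(-t_l)\le Ck.
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:hard}}

Let $J\ge1$ and $\pi/2\ge\psi_0\ge\dots\ge\psi_{J-1}\ge0$ be arbitrary for now. Define
\[
\Sigma_l=\{te^{i\phi}:0\le t\le t_{l+1},\ |\phi|\le\psi_l\},\qquad\Sigma=\bigcup_{l<J}\Sigma_l.
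\]
Let $p$ be a complex polynomial of degree at most $2^J$ with $\max_\Sigma|p|=1$.

\medskip\noindent\emph{First step: growth of $p$ at each scale.}
The function $g=(\ln(|p|/2))_+$ is subharmonic and vanishes near $\Sigma$. Bernstein's lemma states that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^n$ at any $z\in\CC$. As $[0,t_J]\subset\Sigma$, it gives
\begin{equation}\label{eq:top}
g(z)\le2^J\ln35\qquad\text{for }|z|\le8t_J.
\end{equation}
The weight in \eqref{eq:y} increases when $\psi$ decreases. With Lemma~\ref{lem:carl}(b), this shows that $y_{\psi_l}(t_{l+1})\ge2y_{\psi_l}(t_l)\ge2y_{\psi_{l-1}}(t_l)$ for $1\le l<J$. Descending from \eqref{eq:top}, we get $y_{\psi_l}(t_{l+1})\le C2^l$ for all $l<J$.

The map $z'=(-z/t_{l+1})^{s_{\psi_l}}$ sends $\{|z|<t_{l+1}\}\setminus\Sigma_l$ conformally onto the right half of the unit disc, and $|z|\le t_l$ corresponds to $|z'|\le\frac12$. In this variable $g$ vanishes on the diameter. For $|z'|\le\frac12$, the Poisson kernel of the half-disc at a point $e^{i\phi}$ of the arc is
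\[
\frac{(1-|z'|^2)\,4\re z'\,\cos\phi}{2\pi\,|e^{i\phi}-z'|^2\,|e^{i\phi}+\overline{z'}|^2}\le6\cos\phi .
\]
Hence $g\le6y_{\psi_l}(t_{l+1})\le C2^l$ on $\{|z|\le t_l\}$. In particular $|p(-1)|\le C$. Using this bound at level $l+4$ when $l+4<J$, and \eqref{eq:top} otherwise, we find a universal $C_1\ge1$ with
\begin{equation}\label{eq:scale}
|p(z)|\le\exp(C_12^l)\qquad\text{for }|z|\le8t_{l+1},\ l<J.
\end{equation}

\medskip\noindent\emph{Second step: sampling with few points.}
The boundary of $\Sigma_l$ is covered, for $\tau\in[0,\pi]$, by the three curves
\[
z(\tau)=\tfrac12t_{l+1}e^{\pm i\psi_l}(1+\cos\tau),\qquad z(\tau)=t_{l+1}e^{i\psi_l\cos\tau}.
\]
Each is entire, maps $\RR$ into $\Sigma_l$, and has modulus at most $8t_{l+1}$ when $|\im\tau|\le1$. By \eqref{eq:scale} and the three-lines theorem, $|p(z(\tau))|\le\exp(C_12^l|\im\tau|)$ in this strip. Cauchy's estimate then bounds the derivative of $p(z(\tau))$ by $eC_12^l$ on $\RR$.

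Let $\Gamma_l\subset\Sigma_l$ be the image under the three curves of a regular grid of $[0,\pi]$ with $\lceil2\pi eC_12^l\rceil$ intervals. It does not depend on $p$, and it has at most $2^{l+q}$ points for a universal integer $q$. With $\Gamma=\bigcup_l\Gamma_l$, the maximum principle gives $1\le\max_\Gamma|p|+\frac12$. By homogeneity,
\begin{equation}\label{eq:sampling}
|p(-1)|\le C\max_\Gamma|p|\qquad\text{whenever }\deg p\le2^J.
\end{equation}

\medskip\noindent\emph{Third step: choice of the spectrum.}
Take $J\ge1$ with $k\le2^J\le2k$, and set
\[
\psi_l=(1-2^{l-J})\,\om_{2^{l+q+1}},\qquad\mu=\frac L{3t_J}\le\frac L6 .
\]
Then $\sum_{l<J}(\om_{2^l}-\psi_l)\le(q+2)\pi/2$, so Lemma~\ref{lem:seq} gives $\mu\ge cL\ee_k$. List the points of $\Gamma_0,\Gamma_1,\dots$ in this order as $z_1,\dots,z_n$, and put $\lambda_j=\mu(1+z_j)$.

If $z_j$ comes from $\Gamma_l$, then $j<2^{l+q+1}$ and $|\arg\lambda_j|\le\psi_l$, which proves (b). Next, $|z_j|\le2^{l+1-J}t_J$ and $\cos\psi_l\ge\sin(\frac\pi22^{l-J})\ge2^{l-J}$. Thus $|z_j|^2\le2t_J\re z_j$. As $t_J\ge2$, we get $|1+z_j|^2\le3t_J(1+\re z_j)$, which proves (a).

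By \eqref{eq:sampling} and the Hahn--Banach theorem, there are $a_j\in\CC$ with $A:=\sum_j|a_j|\le C$ and $p(-1)=\sum_ja_jp(z_j)$ for $\deg p\le k$. Equivalently, $p(0)=\sum_ja_jp(\lambda_j)$ for all such $p$. Let the $j$-th block of $x$ have squared norm $|a_j|/A$. For real $p$, the matrix $p([\lambda])$ is $|p(\lambda)|$ times a rotation. If also $p(0)=1$, the Cauchy--Schwarz inequality gives
\[
1\le A\sum_j|a_j|\,|p(\lambda_j)|^2=A^2|p(B)x|^2.
\]
This proves (c). \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

\emph{First step: the instances.}
Take $\mu,B,x$ from Proposition~\ref{prop:hard}, applied to the phases of the diffusion. Choose distinct $\tau_0,\dots,\tau_k\in[\mu,L]$ and a large even integer $D$, and let
\[
H_0=\diag(B,\tau_0I_D,\dots,\tau_kI_D),\qquad x^*=(Mx,0).
\]
By Lemma~\ref{lem:real}, $H_0$ is the matrix of some smooth features $\vp_0$. Let $O$ be a uniformly distributed orthogonal matrix, and take $\vp=O^\top\vp_0$ and $r=\cL(x^{*\top}\vp_0)$. Then $H=O^\top H_0O$, $\theta^*=O^\top x^*$ and $V=v(\cdot,\theta^*)$. Assumptions \ref{A2} and \ref{A3} hold, $S\ge\mu I$, and
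\[
F(\theta)=O^\top H_0(O\theta-x^*).
\]

\medskip\noindent\emph{Second step: reduction to polynomials.}
Condition on the seed of the method. Call its queries $\theta_1,\dots,\theta_k$, and put $\theta_{k+1}=\thh$. Let $U_j$ be the span of $O\theta_i$ and $H_0(O\theta_i-x^*)$ for $i\le j$, with $U_0=\{0\}$.

We reveal $O$ only through the successive products by $O$ and $O^\top$ needed to answer the queries. Each product is applied to a vector determined by the earlier ones. After $j$ queries, $O^\top$ is known on $U_j$. By invariance of the Haar measure, $O$ is then conditionally a uniform isometry from $(O^\top U_j)^\perp$ onto $U_j^\perp$. The component of $O\theta_{j+1}$ in $U_j^\perp$ can therefore be generated as a multiple of the projection of a fresh standard Gaussian vector $\xi_{j+1}$. In this construction, $O\theta_{j+1}\in U_j+\RR\xi_{j+1}$.

By induction, $U_j$ lies in the span of the vectors $H_0^ix^*$ with $1\le i\le j$ and $H_0^i\xi_{j'}$ with $0\le i\le j$, $j'\le j$. Hence
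\[
O\thh-x^*=-p(H_0)x^*+\sum_{j=1}^{k+1}p_j(H_0)\xi_j,
\]
where $p$ and the $p_j$ are random real polynomials of degree at most $k$, and $p(0)=1$.

\medskip\noindent\emph{Third step: the Gaussian directions do not help.}
Write the last sum as $(z,z')$, with $z$ in the block of $B$. For each $i$, the components of $\xi_1,\dots,\xi_{k+1}$ in the block $\tau_iI_D$ have a Gram matrix which, divided by $D$, tends to the identity in probability. So, with probability tending to one as $D\to\infty$, and simultaneously for all polynomials,
\[
|z'|^2\ge\frac D2\sum_{i,j}p_j(\tau_i)^2 .
\]
Lagrange interpolation at $\tau_0,\dots,\tau_k$ and the Cauchy--Schwarz inequality give $|z|^2\le\Xi\sum_{i,j}p_j(\tau_i)^2$. Here $\Xi$ depends only on $B$, the $\tau_i$ and the components of the $\xi_j$ in the block of $B$, so its law does not depend on $D$. For $D$ large, $|z|\le|z'|$ thus holds with probability at least $\frac12$. On this event,
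\[
|\thh-\theta^*|^2=|z-Mp(B)x|^2+|z'|^2\ge\tfrac12M^2|p(B)x|^2\ge cM^2 .
\]
Since $S\ge\mu I$, the error averaged over $O$ and the seed is at least $c\mu M^2\ge cLM^2\ee_k$. The same bound then holds for some value of $O$. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:main} and of Theorem \ref{thm:sampled}}

Both follow from a deterministic statement. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm.

\begin{theorem}\label{thm:robust}
Assume \ref{A2} and \ref{A3}. Let $\Fh$ be any affine map, with linear part $\Hh$, and set
\[
E=S^{-1/2}(\Hh-H),\qquad\beta=S^{-1/2}\Fh(\theta^*),\qquad\zeta=\|E\|_{\rm F}^2+|\beta|^2/M^2 .
\]
With $k$ evaluations of $\Fh$, \eqref{eq:algo} returns $\thh$ such that $|\thh-\theta^*|_S^2\le CM^2(L\ee_k+\zeta)$.
\end{theorem}

\begin{proof}
For any $\theta$ and $\eta=\theta-\theta^*$, we have
\begin{equation}\label{eq:Fh}
\Fh(\theta)=H\eta+S^{1/2}(E\eta+\beta).
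\end{equation}

\emph{First step: the phases of the regularised matrix.}
Let $\mu>0$ satisfy $6\zeta\le\mu\le L$. Put $B=2I+3\Hh/\mu$ and $W=2I+3S/\mu$, so that $\Hh+\mu I=\frac\mu3(B+I)$. We have $W^{-1/2}BW^{-1/2}=T+E'$, where
\[
T=W^{-1/2}(2I+3H/\mu)W^{-1/2},\qquad E'=\tfrac3\mu W^{-1/2}S^{1/2}EW^{-1/2}.
\]
Here $\re T=I$, $\om_j(T)\le\om_j(H)\le\om_j$ and $\|E'\|_{\rm F}^2\le3\zeta/(2\mu)\le\frac14$. Also $\|\Hh-H\|\le\sqrt{L\zeta}\le L/2$. Therefore
\begin{equation}\label{eq:B}
\re B\ge\tfrac12W\ge I,\qquad\|B\|\le7L/\mu .
\end{equation}
On a subspace of codimension less than $j$ we have $|E'x|\le|x|/(2\sqrt j)$. There, adding $E'$ changes the argument of $\bar x^\top Tx$ by at most $j^{-1/2}$. Lemma~\ref{lem:phases}(a) gives $\om_{2j}(B)\le\om_j+j^{-1/2}$, and Lemma~\ref{lem:seq} then gives $\ee_n(B)\le C\ee_n$ for all $n$.

So there is a universal $C_2\ge1$ such that Proposition~\ref{prop:gmres} applies with any integer $n$ satisfying $\ee_n\le\mu/(C_2L)$. If $\mu\ge C_2L\ee_k$, Lemma~\ref{lem:seq} shows that $n=\lceil k\sqrt{C_2L\ee_k/\mu}\,\rceil\le k$ is such an integer. Since $k^2\ee_k\ge1$, GMRES on $\Hh+\mu I$ then divides the residual by $8$ within $Ck\sqrt{L\ee_k/\mu}$ iterations.

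\emph{Second step: the iterates stay bounded.}
Suppose that $6\zeta\le\mu\le L$ and $|\Fh(\theta)+\mu\theta|\le\mu M$. We have
\[
(\Hh+\mu I)\eta=(\Fh(\theta)+\mu\theta)-\mu\theta^*-S^{1/2}\beta,
\]
and $\re(\Hh+\mu I)\ge\frac12S+\frac23\mu I$ by \eqref{eq:B}. Taking the inner product with $\eta$ gives
\[
\tfrac12|\eta|_S^2+\tfrac23\mu|\eta|^2\le2\mu M|\eta|+\tfrac12|\eta|_S^2+\tfrac1{12}\mu M^2 .
\]
Hence $|\eta|\le4M$ and $|\theta|\le5M$. No stage with $\mu_i\ge6\zeta$ is rejected.

\emph{Third step: counting the evaluations.}
Let $\bar\mu=\max(C_3L\ee_k,6\zeta)$, with $C_3\ge C_2$ to be chosen. If $\bar\mu>L$, the bound $|\thh-\theta^*|_S^2\le36LM^2$ suffices. Assume $\bar\mu\le L$.

By \eqref{eq:Fh}, stage $0$ starts with a residual of norm at most $2LM$. Stage $i\ge1$ starts with a residual of norm at most $\mu_{i-1}M+5\mu_iM=7\mu_iM$, and this residual is known without a new evaluation. So a division by $8$ ends each stage. Summing a geometric series, all stages with $\mu_i\ge\bar\mu$ are completed within $Ck\sqrt{L\ee_k/\bar\mu}$ evaluations, including that of $\Fh(0)$. This is at most $k$ if $C_3$ is large enough.

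The output is therefore some $\theta_i$ with $\mu_i<2\bar\mu$. It satisfies $|\eta|\le6M$ and $|\Fh(\theta_i)|\le6\mu_iM$. Taking the inner product of \eqref{eq:Fh} with $\eta$ gives $|\eta|_S^2\le36\mu_iM^2+7M\sqrt\zeta\,|\eta|_S$. Hence $|\eta|_S^2\le144\bar\mu M^2+49\zeta M^2$.
\end{proof}

The upper bound in Theorem~\ref{thm:main} is the case $\zeta=0$.

\begin{proof}[Proof of Theorem \ref{thm:sampled}]
Since $\rho\,\EE_m[\vp\vp^\top]\le S$, we have $\EE_m|S^{-1/2}\vp|^2\le d_\theta/\rho$, and $|S^{-1/2}\EE_m[\vp f]|^2\le\EE_m[f^2]/\rho$ for all $f\in L^2(m)$. Here $\Hh=\frac1N\sum_i\vp(X_i)\chi_i^\top$. Together with \eqref{eq:G}, the first inequality bounds the variance of $E$ and the second bounds its mean, which gives
\[
\EE\|E\|_{\rm F}^2\le\frac{G^2}\rho\Big(\frac{d_\theta}N+\Delta t^2\Big).
\]
Finally, $\beta-E\theta^*=S^{-1/2}\big(\EE_m[r\vp]-\frac1N\sum_ir(X_i)\vp(X_i)\big)$ has second moment at most $\|r\|_\infty^2d_\theta/(\rho N)$. Taking expectations in Theorem~\ref{thm:robust} gives the result.
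\end{proof}

\subsection{Proofs of the corollary and of the examples}

In this subsection, constants may depend on the dynamics, unless they are written $C_d$.

\begin{proof}[Proof of Corollary \ref{cor:ends}]
(i) If $\om_1<\pi/2$, then $\ee_k\le e\,k^{-2+2\om_1/\pi}=o(1/k)$. Suppose that $\om_1=\pi/2$. Fix $\tau>0$ and consider the Hermitian form $h$ with $h(u,u)=\im\cE(u,u)-\tau\ell(u)$. It is unbounded above on $\{\ell(u)=1\}$. For a fixed smooth $u'$, however, $h(u,u')$ is bounded on this set, because $|\cE(u,u')|\le\|\cL u'\|_\infty\sqrt{\ell(u)/\rho}$.

Suppose that $h$ is positive definite on a finite-dimensional space $Z$. Take $u$ with $\ell(u)=1$ and $h(u,u)$ large enough. By the Schur complement criterion, the matrix of $h$ on a basis of $Z$ together with $u$ is positive definite. By induction, $h$ is positive definite on spaces of every dimension. As $\tau$ is arbitrary, $\om_j=\pi/2$ for all $j$, and $\ee_k\ge1/k$.

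If the first coordinate is a clock, $u=e^{-2\pi inx_1}$ satisfies $\cE(u,u)=\rho+2\pi in$, so $\om_1=\pi/2$.

(ii) The equivalence is immediate from Theorem~\ref{thm:main}. Under uniform ellipticity, $m$ has a smooth positive density. Integrating by parts gives
\[
\cE(u,u)=\ell(u)+\int\bar u\,\big(\tfrac12\operatorname{div}(\sigma\sigma^\top m)-bm\big)\cdot\nabla u\,dx .
\]
If the Fourier coefficients of $u$ vanish for $|\xi|_\infty<n$, then $\|u\|_{L^2}\le\|\nabla u\|_{L^2}/(2\pi n)$, and so $|\im\cE(u,u)|\le C\ell(u)/n$. These are $(2n-1)^d$ linear conditions. Lemma~\ref{lem:phases}(a) gives $\om_j\le Cj^{-1/d}$, so the series converges.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:visc}]
The form $\cE$ is diagonal in the basis $e^{-2\pi i\xi\cdot x}$, with entries $1+2\pi^2\sigma_0^2|\xi|^2+2\pi i\xi_1$. Removing low frequencies as above gives $\om_j\le C_d\,\sigma_0^{-2}j^{-1/d}$.

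Conversely, let $n=\lceil\max(j^{1/d},1/\sigma_0)\rceil$. The $n^d\ge j$ frequencies in $[n,2n)^d$ give
\[
\frac\pi2-\om_j\le\cot\om_j\le\frac{1+8\pi^2d\sigma_0^2n^2}{2\pi n}\le C_d\big(\sigma_0^2j^{1/d}+\sigma_0\big).
\]
With $j_0=\sigma_0^{-2d}$, both $\sum_{j\le j_0}(\frac\pi2-\om_j)/j$ and $\sum_{j>j_0}\om_j/j$ are thus at most $C_d$. Hence $k^2\ee_k\asymp\min(k,j_0)$, and Theorem~\ref{thm:main} concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:log}]
The coefficients are smooth and the Lebesgue measure is invariant. The form $\cE$ splits over the Fourier modes in $x_2$. For $u=f(x_1)e^{-i\xi x_2}$ with $\xi\in2\pi\mathbb Z$,
\[
\ell(u)=\int\big(\rho+\tfrac12\xi^2a^2\big)|f|^2+\tfrac12|f'|^2,\qquad
\im\cE(u,u)=\xi\int(ha)'|f|^2 .
\]
Note that $h=(\ln(1/a))^{-\gamma}$.

\emph{First step: upper bound on the phases.}
For large $|\xi|$, write $ha=g_1+g_2$ with $g_1=\min(ha,|\xi|^{-1/2})$. Treating the cases $a\le|\xi|^{-1/4}$ and $a>|\xi|^{-1/4}$ separately, we get $g_1\le C(\ln|\xi|)^{-\gamma}a$. Integration by parts then gives
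\[
\Big|\xi\int g_1'|f|^2\Big|\le2\int|\xi|\,g_1|f||f'|\le C(\ln|\xi|)^{-\gamma}\ell(u).
\]
As $ha$ is smooth, periodic and nonnegative, $|(ha)'|\le C\sqrt{ha}\le C\sqrt a$. Where $g_2'\ne0$ we have $a\ge|\xi|^{-1/2}$, and so $|\xi g_2'|\le C|\xi|^{-1/4}\xi^2a^2$. Altogether, $|\im\cE(u,u)|\le C(\ln|\xi|)^{-\gamma}\ell(u)$.

For each mode with $|\xi|\le2\pi n$, require the Fourier coefficients of $f$ of order at most $n$ to vanish. On those modes, $|\im\cE(u,u)|\le C\ell(u)/n$. These are $(2n+1)^2$ conditions in total, so Lemma~\ref{lem:phases}(a) gives $\om_j\le C(\ln j)^{-\gamma}$.

\emph{Second step: lower bound on the phases.}
For small $x>0$, the function
\[
w(x)=\frac{a(x)}{a'(x)}=\frac{\gamma\sin^{1+2/\gamma}(\pi x)}{2\pi\cos(\pi x)}
\]
is increasing, and both $w$ and $w'$ tend to $0$ with $x$. For large $\xi>0$, choose a small $x_0$ with $\xi a(x_0)w_0=1$, where $w_0=w(x_0)\le1$. On $[x_0,x_0+w_0]$ we have $w_0\le w\le2w_0$ and $a(x_0)\le a\le e\,a(x_0)$. On this interval, therefore,
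\[
\xi^2a^2\le\frac{e^2}{w_0^2},\qquad\xi(ha)'\ge\frac{\xi ha}w\ge\frac{h(x_0)}{2w_0^2}.
\]
Let $f$ be a fixed bump function rescaled to this interval. Then
\[
\frac{\im\cE(u,u)}{\ell(u)}\ge c\,h(x_0)=c\,(\ln(\xi w_0))^{-\gamma}\ge c\,(\ln\xi)^{-\gamma}.
\]
Taking $j$ consecutive modes above a fixed threshold gives $\om_j\ge c(\ln j)^{-\gamma}$ for large $j$. The three rates follow from Theorem~\ref{thm:main}.
\end{proof}

\section{Technical results}\label{sec:tech}

\subsection{Properties of the phases}

\begin{lemma}\label{lem:phases}
Consider a sesquilinear form with positive definite real part and phases $\om_j$.
\begin{enumerate}[label=(\alph*)]
\item If its argument is at most $\psi\ge0$ on a subspace of codimension less than $j$, then $\om_j\le\psi$. In finite dimension, such a subspace exists for $\psi=\om_j$.
\item The $j$-th phase of a restriction is at most $\om_j$. For a restriction to a hyperplane, it is at least $\om_{j+1}$.
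\item If $B$ is a complex matrix with $\re B>0$, and $\psi\ge0$, then its eigenvalues, counted with multiplicity, satisfy $\sum_\lambda(\arg\lambda-\psi)_+\le\sum_j(\om_j(B)-\psi)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) and the first claim of (a) follow by counting dimensions of intersections. In finite dimension, write $B=B_1+iB_2$ with $B_1,B_2$ Hermitian, and let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $B_1^{-1/2}B_2B_1^{-1/2}$. The Courant--Fischer theorem gives $\om_j(B)=(\arctan\kappa_j)_+$ and the second claim of (a).

For $\tau\in[0,1]$, the eigenvalues of $B_1+i\tau B_2$ have positive real part, and their product is $\det B_1\prod_j(1+i\tau\kappa_j)$. By continuity in $\tau$, $\sum_\lambda\arg\lambda=\sum_j\arctan\kappa_j$. Apply this identity to the restriction of $B$ to the invariant subspace of the eigenvalues with $\arg\lambda>\psi$, of dimension $n$ say. By (b), the sum of their arguments is at most $\sum_{j\le n}\om_j(B)$. Subtracting $n\psi$ gives (c).
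\end{proof}

\begin{lemma}\label{lem:seq}
Let $(\om_j)$ be non-increasing in $[0,\pi/2]$. For $k\le k'$, we have $(k/k')^2\le\ee_{k'}/\ee_k\le k/k'$. The radii \eqref{eq:radii} of the angles $\psi_l=\om_{2^l}$ satisfy $e^{-1}\le t_l\,\ee_{2^l}\le e$.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{k<j\le k'}1/j\le\ln(k'/k)$. For the second,
\[
\frac\pi2\ln(t_l\ee_{2^l})=\sum_{j\le2^l}\frac{\om_j}j-\ln2\sum_{i<l}\om_{2^i}.
\]
This lies in $[-\om_1,\om_1]$, because $\sum_{2^i<j\le2^{i+1}}\om_j/j\le\om_{2^i}\ln2$ for $i\ge0$, and $\om_{2^i}\ln2\le\sum_{2^{i-1}\le j<2^i}\om_j/j$ for $i\ge1$.
\end{proof}

\subsection{A growth lemma for subharmonic functions}

\begin{lemma}\label{lem:carl}
Let $g\ge0$ be continuous and subharmonic on $\CC$, and harmonic near $0$, with Riesz measure $\nu$. Let $\psi\in[0,\pi/2]$, $t>0$ and $t'=2^{2-2\psi/\pi}t$.
\begin{enumerate}[label=(\alph*)]
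\item With $D=\int(|\arg\lambda|-\psi)_+\,d\nu(\lambda)$, we have $y_\psi(t')\le2y_\psi(t)+2\pi D$.
\item If $g$ vanishes on the two segments $[0,t'e^{\pm i\psi}]$, then $y_\psi(t')\ge2y_\psi(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=s_\psi$, $w(\phi)=(\cos s\phi)_+$ for $|\phi|\le\pi$, and $Y(x)=y_\psi(e^x)$. As distributions on the circle,
\[
w''+s^2w=s(\delta_{\pi-\psi}+\delta_{\psi-\pi}).
\]
This includes the case $\psi=0$, where the two masses coincide. Write $\Delta g=2\pi\nu$ in the conformal coordinates $\lambda=-e^{x+i\phi}$, and integrate against $w(\phi)$. We obtain
\begin{equation}\label{eq:ode}
Y''-s^2Y=2\pi\nu_\psi-s\big(g(e^{x+i\psi})+g(e^{x-i\psi})\big),
\end{equation}
where $\nu_\psi\ge0$ is the image of $w\nu$ under $\lambda\mapsto\ln|\lambda|$. Since $w(\phi)=\sin\big(s(|\arg\lambda|-\psi)_+\big)$, the mass of $\nu_\psi$ is at most $sD$.

Both $Y$ and $Y'$ are bounded near $-\infty$. Hence, for almost every $x$,
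\[
(Y'-sY)(x)=\int_{-\infty}^xe^{-s(x-x')}\,(Y''-s^2Y)(dx').
\]
By \eqref{eq:ode} and $g\ge0$, this is at most $2\pi sD$. Under the assumption of (b), it is nonnegative for $x<\ln t'$. Integrating these inequalities from $\ln t$ to $\ln t'=\ln t+(\ln2)/s$ gives (a) and (b).
\end{proof}

\subsection{Construction of features}

\begin{lemma}\label{lem:real}
Let $\lambda_1,\dots,\lambda_n$ have positive real parts, and assume that each $\lambda_j$ is real or satisfies $|\arg\lambda_j|<\om_j$. There are smooth, linearly independent features with $H=\diag([\lambda_1],\dots,[\lambda_n])$.
\end{lemma}

\begin{proof}
For each non-real $\lambda_j$, \eqref{eq:phases} provides a space of dimension $j$ on which $\arg\cE(u,u)>|\arg\lambda_j|$. Let $U$ be the real span of the real and imaginary parts of the functions in all these spaces. On $U$, the form $\cE$ is the inner product of $\ell$ plus an antisymmetric form. So $U$ has an $\ell$-orthonormal basis in which the matrix of $\cE$ consists of blocks $[1+i\kappa_j]$, with $\kappa_1\ge\kappa_2\ge\dots>0$, and an identity block. Call $(e_j,f_j)$ the basis of the $j$-th block. By the choice of $U$, for each non-real $\lambda_j$ this block exists and $\arctan\kappa_j>|\arg\lambda_j|$.

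The space of smooth real functions has infinite dimension. We can therefore choose, one after the other, as many functions $h$ as we wish such that $\ell(h)=1$ and $\cE(h,u)=\cE(u,h)=0$ whenever $u$ is in $U$ or was chosen earlier.

For real $\lambda_j$, take two such functions as the $j$-th pair of features. Otherwise take one, and use the pair $(e_j,\ f_j\cos\tau+h\sin\tau)$, where $\kappa_j\cos\tau=\im\lambda_j/\re\lambda_j$. Different pairs are orthogonal for $\cE$. After multiplication by $\sqrt{\re\lambda_j}$, the $j$-th pair has matrix $[\lambda_j]$. The features are linearly independent because the symmetric part of $H$ is positive definite.
\end{proof}

\end{document}
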